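# Exact Conditions for Convergence of Adaptive Search with Stochastic Acceptance Probabilities

Claude

*Autonomous unpublished manuscript*

We determine when the convergence theorem of Ghate and Smith for adaptive search holds. Let the candidate kernel be irreducible with a petite sublevel set. Their acceptance conditions force convergence in probability to the optimal value, from almost every start, if and only if improving search reaches each near-optimal set in essentially bounded mean time even when near-ties are decided against it. The criterion fails on $\mathbb R^d$ for all continuous coercive objectives and all random walk candidates with a positive density. For objectives with regular power growth and steps with finite mean, convergence is restored when the acceptance conditions hold at rate $o(1/\log k)$. With centered steps of finite variance and a Hessian bound, $o(1/\log\log k)$ suffices if improvements are never rejected, as in Simulated Annealing. Both rates are sharp.

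Keywords: Global Optimization, Simulated Annealing, Adaptive Search, Simulation-Optimization

## 1. Introduction

Consider the problem

$$\inf f(x)\ \text{ s.t. } x\in S, \tag{1}$$

where $(S,\mathcal B)$ is a measurable space and $f$ is a measurable real function with finite infimum $f_*$. Given a Markov kernel $R$ on $S$, the *candidate kernel*, we study the following method of Ghate and Smith [6].

**Algorithm 1.1.**

1. Fix $X_0=x_0\in S$ and set $k=0$.
2. Draw a candidate $Y_{k+1}$ from $R(X_k,\cdot)$.
3. Choose a random $\mathcal P_k\in[0,1]$. With probability $\mathcal P_k$ accept, setting $X_{k+1}=Y_{k+1}$. Otherwise reject, setting $X_{k+1}=X_k$.
4. Increase $k$ by one and return to step 2.

The *filter* $\{\mathcal P_k\}$ may depend on the whole past, on the current candidate and on auxiliary randomness. *Value convergence* means that $f(X_k)\to f_*$ in probability. The second section states necessary and sufficient conditions for it, and the third proves them. The fourth gives sharp rate conditions for $S=\mathbb R^d$. The fifth treats noisy objective functions.

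Bélisle [2] proved value convergence of Simulated Annealing (SA) with adaptive temperatures on a compact subset of $\mathbb R^d$. Theorem 2.6 of [6] extends this to all filters that asymptotically reject clearly worse candidates and accept those that are no worse. Both results assume a continuous objective, a continuous kernel and a candidate density bounded away from zero. Local kernels are treated in [7] and almost sure convergence of SA in [5]. Lyapunov arguments for Markov searches, in which a positive chance of improvement takes the place of global reach, appear in [9,12], and [12] includes an application to SA. On unbounded regions, [1,4] analyze SA with deterministic logarithmic cooling. These works give sufficient conditions.

Our methods are related to those of adaptive Markov Chain Monte Carlo. Comparison with an ideal process over a finite window is used in [11], as it is in [2,6]. Boundedness in probability is obtained from last-visit decompositions in [3,10]. The adversary of [3] acts inside a bounded set, whereas ours may act anywhere but only with vanishing probability.

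As far as we know, the exact range of validity of the theorem in [6] has not been identified before. We identify it under an accessibility assumption on $R$. The main new device is a filter that spreads its mistakes over many time scales, so that a mistake is unlikely at each step but failure is likely at a chosen time. The same device yields the thresholds $1/\log k$ and $1/\log\log k$ on $\mathbb R^d$.

## 2. Necessary and Sufficient Conditions for Convergence

Let $\mathcal F_k$ be the information available just before $Y_{k+1}$ is drawn. Put $\Delta_k=f(Y_{k+1})-f(X_k)$ and $S_\epsilon=\{x: f(x)\le f_*+\epsilon\}$. A parameter $s\in\{0,1\}$ lets us treat two classes of filters together.

**Condition 2.1.** *For all $\alpha,\beta>0$, $\;P[\mathcal P_k>\alpha,\ \Delta_k\ge\beta]\to0$.*

**Condition 2.2.** *For all $\alpha,\beta>0$, $\;P[1-\mathcal P_k>\alpha,\ \Delta_k\le -s\beta]\to0$.*

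A filter satisfying both, for the given $x_0$, is *$s$-admissible*. For $s=0$ these are Conditions 2.4 and 2.5 of [6]. The class with $s=1$ is larger, because ties and small improvements may be rejected.

Write $\delta_k(\alpha,\beta)$ for the sum of the two probabilities above. Step $k$ is a *$\beta$-error* if it accepts with $\Delta_k\ge\beta$ or rejects with $\Delta_k\le-s\beta$. Its probability $e_k(\beta)$ is nonincreasing in $\beta$ and satisfies

$$\alpha\,\delta_k(\alpha,\beta)\le e_k(\beta)\le\alpha+\delta_k(\alpha,\beta).$$

So $s$-admissibility means that $e_k(\beta)\to0$ for every $\beta>0$. *Improving search*, which accepts exactly when $\Delta_k\le0$, makes no errors.

The remaining conditions concern only $R$ and $f$.

**Condition 2.3.** *There are a $\sigma$-finite measure $\psi$ and $\epsilon_0>0$ with $\psi(S_{\epsilon_0})>0$ such that, for every $B\in\mathcal B$:*

*(a) if $\psi(B)=0$, then $R(x,B)=0$ for $\psi$-almost every $x$;*

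*(b) if $\psi(B)>0$, then $\sum_{n\ge1}R^n(x,B)>0$ for all $x$, and $\inf_{x\in S_{\epsilon_0}}\sum_{n=1}^M R^n(x,B)>0$ for some $M$.*

In the language of [8], $R$ is $\psi$-irreducible and $S_{\epsilon_0}$ is petite. The assumptions of [6] imply this with Lebesgue measure and $M=1$.

For $\epsilon,\beta>0$ define $u_0(x)=1\{x\notin S_\epsilon\}$ and

$$u_{m+1}(x)=u_0(x)\int g_m(x,y)\,R(x,dy), \tag{2}$$

where

$$g_m(x,y)=\begin{cases}u_m(y)&\text{if } f(y)-f(x)\le-s\beta,\\ \max\{u_m(x),u_m(y)\}&\text{if } -s\beta<f(y)-f(x)<\beta,\\ u_m(x)&\text{if } f(y)-f(x)\ge\beta.\end{cases}$$

**Condition 2.4.** *For every $\epsilon>0$ there are $\beta>0$, $m\ge1$ and $q<1$ such that $u_m\le q$ $\psi$-almost everywhere.*

To interpret this, imagine improving search in which an opponent decides the near-ties, that is, the middle case in $g_m$. Then $u_m(x)$ is the largest probability with which the opponent can avoid $S_\epsilon$ for $m$ steps from $x$. By the Markov property and Markov's inequality, Condition 2.4 says that for some $\beta$ the worst-case mean time to reach $S_\epsilon$ is essentially bounded in $x$. It often takes a simpler form.

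**Proposition 2.5.** *(a) If $\inf_xR(x,S_\epsilon)>0$ for all $\epsilon>0$, then Condition 2.4 holds for both values of $s$, with $u_1\le q$ everywhere.*

*(b) Let $f$ be bounded and assume Condition 2.3(a). Condition 2.4 holds for $s=1$ if and only if for every $\epsilon>0$ there are $b,p>0$ with $R(x,\{f\le f(x)-b\})\ge p$ for almost every $x\notin S_\epsilon$.*

*(c) Assume Condition 2.3(a), and let $\omega(\beta)=\sup_xR(x,\{f(x)<f<f(x)+\beta\})$ tend to $0$ as $\beta\downarrow0$. Condition 2.4 holds for $s=0$ if and only if, for every $\epsilon>0$, the mean time for improving search to reach $S_\epsilon$ is essentially bounded in the starting point.*

The two values of $s$ give different criteria. Take $S=[0,1]$, $f(x)=\min\{x,1/2\}$, and $R(x,\cdot)$ uniform on $S\cap[x-0.1,x+0.1]$. For $s=0$ all leftward candidates must be accepted, so Condition 2.4 holds. For $s=1$ it fails, because points above $0.6$ have no strictly better candidates. Our main result is the following.

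**Theorem 2.6.** *Fix $s\in\{0,1\}$ and assume Condition 2.3.*

*(i) If Condition 2.4 holds, then for $\psi$-almost every $x_0$, every $s$-admissible filter yields value convergence. If its inequalities hold everywhere, this is true for every $x_0$, and Condition 2.3 is not needed.*

*(ii) If Condition 2.4 fails, there is $\epsilon>0$ such that for every $x_0$ some $s$-admissible filter has*
$$\limsup_{k\to\infty}P[f(X_k)>f_*+\epsilon]=1.$$

*(iii) Suppose also that $R(x,\cdot)\ll\psi$ for all $x$. Every $s$-admissible filter yields value convergence from every $x_0$ if and only if Condition 2.4 holds and each $x$ with $f(x)>f_*$ has $R(x,\{f\le f(x)-s\beta\})>0$ for some $\beta>0$.*

*(iv) For arbitrary $R$, every filter that yields value convergence is $1$-admissible.*

Part (i) and Proposition 2.5(a) contain the theorem of [6], with compactness and both continuity assumptions removed and the class of filters enlarged. Parts (ii) and (iii) show that the hypothesis on the kernel is exact. Part (iv) shows that no larger class of filters is possible.

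## 3. Proof of Convergence and of Its Converse

Call a set $S'\in\mathcal B$ *absorbing* if $R(x,S')=1$ for all $x\in S'$. Almost surely, no filter takes the iterates out of such a set. The first lemma is standard [8].

**Lemma 3.1.** *Under Condition 2.3(a), every set of full $\psi$-measure contains an absorbing set of full measure.*

*Proof.* Let $C_0$ be the complement of the given set and $C_{j+1}=\{x:R(x,C_j)>0\}$. Each $C_j$ is null, and the complement of their union is absorbing. $\square$

**Lemma 3.2.** *Suppose that, for given $\epsilon$ and $\beta$, $u_m\le q$ on an absorbing set $S'$. For every filter, $n\ge0$, $r\ge1$ and $0<\beta'\le\beta$,*

$$P[X_n\in S',\ f(X_{n+rm})>f_*+\epsilon+rm\beta']\le q^r+\sum_{k=n}^{n+rm-1}e_k(\beta'). \tag{3}$$

*Proof.* Fix $t$. Let $H_j$ be the event that $X_t,\dots,X_{t+j-1}\notin S_\epsilon$ and that none of the steps $t,\dots,t+j-1$ is a $\beta$-error, with $H_0$ the sure event. On $H_{j+1}$ we have $u_0(X_{t+j})=1$ and

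$$u_{m-j-1}(X_{t+j+1})\le g_{m-j-1}(X_{t+j},Y_{t+j+1}).$$

By (2), $1_{H_j}u_{m-j}(X_{t+j})$, $0\le j\le m$, is therefore a supermartingale. So, given $\mathcal F_t$, the probability that $X_t,\dots,X_{t+m}$ avoid $S_\epsilon$ with no $\beta$-error in these $m$ steps is at most $u_m(X_t)$.

Apply this at $t=n,n+m,\dots,n+(r-1)m$. With probability at most $q^r$, we have $X_n\in S'$ and the next $rm$ steps avoid $S_\epsilon$ without a $\beta$-error. The sum in (3) bounds the probability of a $\beta'$-error in these steps. If there is none, there is no $\beta$-error either, and each step raises $f$ by less than $\beta'$. A visit to $S_\epsilon$ then gives $f(X_{n+rm})\le f_*+\epsilon+rm\beta'$. $\square$

*Proof of Theorem 2.6(i).* Choose $\beta,m,q$ for each $\epsilon\in\{1,1/2,1/3,\dots\}$. By Lemma 3.1 all these inequalities hold on one absorbing set $S'$ of full measure. If they hold everywhere, take $S'=S$. Let $x_0\in S'$. Using (3) with $\beta'=\min\{\beta,\epsilon/(rm)\}$ gives $\limsup_kP[f(X_k)>f_*+2\epsilon]\le q^r$. Now let $r\to\infty$. $\square$

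For the converse, we first show that a filter which ignores the objective can steer the search.

**Lemma 3.3.** *Assume Condition 2.3(b), and let $\psi(B)>0$.*

*(a) There is an acceptance rule under which, from any point, the iterates almost surely reach $B$ and remain there.*

*(b) For each $\delta>0$ there are a rule and an integer $w\ge1$ such that, from any point of $S_{\epsilon_0}$, the iterate lies in $B$ after $w$ steps with probability at least $1-\delta$.*

*Proof.* For $c\ge0$ let $B_0=B$ and $B_{n+1}=B_n\cup\{x:R(x,B_n)>c\}$. If $x\notin B_n$, then $R^j(x,B)\le jc$ for $0\le j\le n$. This follows by induction, since for $x\notin B_{n+1}$ and $j\le n$,

$$R^{j+1}(x,B)\le R(x,B_n)+\sup_{y\notin B_n}R^j(y,B)\le c+jc.$$

Let $\ell(x)=\min\{n:x\in B_n\}$, with $\min\emptyset=\infty$, and accept $y$ at $x$ exactly when $\ell(y)<\ell(x)$. When $1\le\ell(x)<\infty$, a candidate is accepted with probability greater than $c$. When $\ell(x)=0$, the iterate stays in $B$.

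For $c=0$, Condition 2.3(b) makes $\ell$ finite everywhere, which proves (a). For (b), take $c>0$ with $M^2c$ below the infimum in that condition. Then $S_{\epsilon_0}\subset B_M$, so the time to reach $B$ is dominated by a sum of $M$ geometric variables with parameter $c$. $\square$

We also need the *stalling rule* with tolerance $\beta$. When $j+1$ steps remain, it accepts $y$ at $x$ if $f(y)-f(x)\le-s\beta$, or if the pair is a near-tie and $u_j(y)>u_j(x)$. Otherwise it rejects. It makes no $\beta$-errors, and by induction on (2) it avoids $S_\epsilon$ for $m$ steps from $x$ with probability $u_m(x)$.

*Proof of Theorem 2.6(ii).* Since Condition 2.4 fails, there is $\epsilon>0$ such that $\psi\{u_m>q\}>0$ for all $\beta>0$, $m\ge1$ and $q<1$. We build the filter in stages $l=2,3,\dots$. Stage $l$ runs between deterministic times $N_{l-1}$ and $N_l$, with $N_1=0$. At its start, draw an independent index $I$ uniformly from $\{1,\dots,l\}$. Improving search is used whenever no other rule is specified.

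The stage begins with consecutive deterministic intervals $J_1,\dots,J_l$. If $I=i$, then during $J_i$ we steer to $S_{\epsilon_0}$ by Lemma 3.3(a). The lengths are chosen in order. Once the start of $J_i$ is fixed, so is the law of the iterate at that time. We can thus make $J_i$ so long that, given $I=i$, it ends in $S_{\epsilon_0}$ with probability at least $1-1/l$. Improving search never leaves $S_{\epsilon_0}$ afterwards.

The rest of the stage is laid out backwards from its end. Use tolerance $\beta=1/l$ and put $t_0=1$. For $i=1,\dots,l$, define

$$B^{(i)}=\{x:u_{t_{i-1}}(x)>1-1/l\},\qquad t_i=t_{i-1}+w_i,$$

where $w_i$ is given by Lemma 3.3(b) for $B^{(i)}$ and $\delta=1/l$. Let $N_l$ be the end of $J_l$ plus $t_l$. If $I=i$, steer to $B^{(i)}$ during the steps $N_l-t_i\le k<N_l-t_{i-1}$, and stall during the last $t_{i-1}$ steps. For each value of $I$, and hence unconditionally,

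$$P[X_{N_l}\notin S_\epsilon]\ge(1-1/l)^3 .$$

For $\beta\ge1/l$, a $\beta$-error in stage $l$ can occur only while steering. The steering intervals are disjoint, and each is used with probability $1/l$. Thus $e_k(\beta)\le1/l$ throughout the stage, and the filter is $s$-admissible. $\square$

The auxiliary indices are inessential. Replacing $\mathcal P_k$ by its conditional expectation given $X_0,Y_1,X_1,\dots,Y_{k+1}$ changes neither the law of these points nor $e_k(\beta)$.

*Proof of Theorem 2.6(iii).* Condition 2.4 is necessary by (ii). If the second requirement fails at $x$, then $\mathcal P_k\equiv0$ is $s$-admissible from $x$ and does not yield value convergence.

For sufficiency, take $S'$ from the proof of (i). Now $R(x,S')=1$ for all $x$, so we may add all minimizers to $S'$, as every $u_m$ vanishes there. Let $x_0\notin S'$, and choose $\beta$ with $p=R(x_0,\{f\le f(x_0)-s\beta\})>0$. The probability $h_n$ that the first $n$ candidates are all rejected satisfies

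$$h_{n+1}\le(1-p)h_n+e_n(\beta).$$

Hence $P[X_n\notin S']\le h_n\to0$, and (3) applies as before. $\square$

*Proof of Theorem 2.6(iv).* For $s=1$, either kind of $\beta$-error at step $k$ implies $f(X_{k+1})\ge f_*+\beta$. $\square$

*Proof of Proposition 2.5.* (a) With $\beta=\epsilon/2$ we have $u_1(x)\le1-R(x,S_{\epsilon/2})$.

(b) For $x\notin S_\epsilon$, induction gives $u_m(x)\ge(1-R(x,\{f\le f(x)-\beta\}))^m$. This proves necessity. Conversely, take $\beta=b$. By induction and Condition 2.3(a), $u_j\le1-p^j$ almost everywhere on $S_{\epsilon+jb}$. This set is all of $S$ for large $j$.

(c) Let $v_m(x)$ be the probability that improving search from $x$ avoids $S_\epsilon$ for $m$ steps. Induction gives $v_m\le u_m\le v_m+m\omega(\beta)$. So Condition 2.4 holds exactly when, for every $\epsilon$, some $v_m$ is at most some $q<1$ almost everywhere. An essentially bounded mean hitting time implies this by Markov's inequality. Conversely, Lemma 3.1 and the Markov property give $v_{rm}\le q^r$ almost everywhere, so the mean is at most $m/(1-q)$. $\square$

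## 4. Unbounded Feasible Regions

**Condition 4.1.** *$S=\mathbb R^d$ and $Y_{k+1}=X_k+Z_{k+1}$. Each $Z_{k+1}$ is independent of $\mathcal F_k$ and distributed as a vector $Z$ with an everywhere positive density.*

Let $f$ be continuous with $f(x)\to\infty$ as $|x|\to\infty$. For $B$ of positive volume, $R(x,B)$ is positive and continuous in $x$, so Condition 2.3 holds with Lebesgue measure. On the other hand,

$$u_m(x)\ge P\big[|Z_1|+\dots+|Z_m|<\operatorname{dist}(x,S_\epsilon)\big]\to1\quad\text{as }|x|\to\infty .$$

By Theorem 2.6(ii), the acceptance conditions of [6] do not guarantee value convergence, even for $f(x)=|x|^2$ and Gaussian steps. We now find how much faster they must hold, for the following objectives.

**Condition 4.2.** *$f$ is continuous. For some $a\ge1$ and $c,C>0$, outside a ball it is continuously differentiable with $\langle x,\nabla f(x)\rangle\ge c|x|^a$ and $|\nabla f(x)|\le C|x|^{a-1}$.*

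The local minima are unrestricted. Positive definite quadratics and the Rastrigin and Griewank functions satisfy this condition, and also the Hessian bound in Theorem 4.4.

**Theorem 4.3.** *Assume Conditions 4.1 and 4.2 and $E|Z|<\infty$, and fix any $x_0$.*

*(i) If $\delta_k(\alpha,\beta)=o(1/\log k)$ for all $\alpha,\beta>0$, with $s=1$, then value convergence holds.*

*(ii) Let $\eta_k\downarrow0$ with $\limsup\eta_k\log k>0$. There is a filter with $\delta_k(\alpha,\beta)\le\eta_k$ for all $k,\alpha,\beta$, even with $s=0$, for which value convergence fails.*

Recall that SA with temperatures $T_k>0$ uses $\mathcal P_k=\exp(-\Delta_k^+/T_k)$, and so never rejects an improvement. For such filters the threshold is different.

**Theorem 4.4.** *Assume Conditions 4.1 and 4.2, $EZ=0$ and $E|Z|^2<\infty$. Assume also that outside a ball $f$ is twice continuously differentiable with $\|\nabla^2f(x)\|\le C|x|^{a-2}$. Fix any $x_0$.*

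*(i) Suppose that Condition 2.1 holds and that $\mathcal P_k=1$ whenever $\Delta_k\le0$. If $P[\mathcal P_k>\alpha,\ \Delta_k\ge\beta]=o(1/\log\log k)$ for some $\alpha\in(0,1)$ and $\beta>0$, then value convergence holds. In particular, it holds for SA if $T_k\to0$ in probability and $P[T_k>1]=o(1/\log\log k)$.*

*(ii) Let $\eta_k\downarrow0$ with $\limsup\eta_k\log\log k>0$. There are $\mathcal F_k$-measurable temperatures with $P[T_k\ne1/(k+1)]\le\eta_k$ for which SA fails to converge in value.*

The proofs of the two parts (i) use three lemmas. Take $s=1$, and put $W=(1+f-f_*)^{1/a}-1$ and $W_k=W(X_k)$. Since $W$ is an increasing $1$-Lipschitz function of $f$, a step that is not a $\beta$-error satisfies

$$W_{k+1}\le\min\{W_k,W(Y_{k+1})\}+\beta. \tag{4}$$

**Lemma 4.5.** *Under Conditions 4.1 and 4.2:*

*(a) $|W(x+z)-W(x)|\le L(1+|z|)$ for some $L$ and all $x,z$.*

*(b) For each $\epsilon>0$ there are $b,p>0$ with $P[W(x+Z)\le W(x)-b]\ge p$ whenever $W(x)>\epsilon$.*

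*(c) For each $\beta>0$ there is $p>0$ with $P[W(x+Z)\ge W(x)+\beta]\ge p$ for all $x$.*

*(d) Under the assumptions of Theorem 4.4, $EW(x+Z)-W(x)\le C_1/(1+W(x))$ for some $C_1$ and all $x$.*

*Proof.* Integration along rays shows that $1+f-f_*$ lies between positive multiples of $|x|^a$ for large $|x|$. So there are $\rho\ge1$ and $c_1,L_1>0$ such that, for $|x|\ge\rho$, $1+W$ is comparable to $|x|$, $|\nabla W|\le L_1$, and the radial derivative of $W$ is at least $c_1$. As $W$ is bounded on the ball of radius $\rho$, (a) follows by integrating along a segment.

The probability that $Z$ falls in a ball of fixed radius is bounded below when the center ranges over a bounded set. If $|x|\ge\rho+2$, a step within distance $\min\{1,c_1/(2L_1)\}$ of $-x/|x|$ lowers $W$ by at least $c_1/2$. A step within distance $1$ of $(\beta+L_1)x/(c_1|x|)$ raises it by at least $\beta$. If $|x|<\rho+2$, use a step into a fixed ball on which $W<\epsilon/2$ for (b), and into a fixed distant ball for (c).

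For (d), enlarge $\rho$ so that the chain rule gives $\|\nabla^2W(x)\|=O(1/|x|)$ on $|x|\ge\rho$. For $|x|\ge2\rho$ there is then a constant $C'$ with

$$W(x+z)-W(x)-\langle\nabla W(x),z\rangle\le C'|z|^2/|x| .$$

This follows from Taylor's theorem if $|z|\le|x|/2$, and from (a) otherwise. Take expectations, and use (a) for $|x|<2\rho$. $\square$

For a terminal time $N$ and a sequence $U=\{U_k\}$, write $\Sigma_jU=U_{N-j}+\dots+U_{N-1}$.

**Lemma 4.6.** *Let $U_k$ be $\mathcal F_{k+1}$-measurable with $EU_k^2\le v$, and put $\bar U_k=U_k-E[U_k|\mathcal F_k]$. For all $N$ and $m\ge1$,*

$$P\big[|\Sigma_j\bar U|>j^{2/3}\text{ for some } m\le j\le N\big]\le40\,v\,m^{-1/3}.$$

*Proof.* For $t\le j<2t$, $\Sigma_j\bar U$ is a difference of two values of the martingale of partial sums started at time $(N-2t)^+$. By Kolmogorov's inequality, this martingale exceeds $t^{2/3}/2$ in absolute value by time $N$ with probability at most $8vt^{-1/3}$. Sum over $t=m,2m,4m,\dots$. $\square$

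**Lemma 4.7.** *Assume Conditions 4.1 and 4.2. If the filter is $1$-admissible and $\lim_{M\to\infty}\limsup_NP[W_N>M]=0$, then value convergence holds.*

*Proof.* Fix $\epsilon>0$, take $b,p$ from Lemma 4.5(b), and let

$$I_k=1\{W_k\le\epsilon\ \text{ or }\ W(Y_{k+1})\le W_k-b\}. \tag{5}$$

Then $E[I_k|\mathcal F_k]\ge p$. Suppose that $W_{n+r}>2\epsilon$ and that steps $n,\dots,n+r-1$ contain no $(\epsilon/r)$-error. By (4), $W_k>\epsilon$ for $n\le k\le n+r$, and so $0\le W_n-b\sum I_k+\epsilon$, the sum being over these steps. Hence

$$P[W_{n+r}>2\epsilon]\le\sum_{k=n}^{n+r-1}e_k(\epsilon/r)+P[W_n>M]+P\Big[\sum_{k=n}^{n+r-1}I_k\le\frac{M+\epsilon}{b}\Big].$$

By Chebyshev's inequality, the last term tends to $0$ as $r\to\infty$, uniformly in $n$. Let $n$, $r$ and $M$ tend to infinity in this order. $\square$

It remains to check that $W_N$ is bounded in probability. Put $\xi_k=L(1+|Z_{k+1}|)$, which bounds $|W(Y_{k+1})-W_k|$.

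*Proof of Theorem 4.3(i).* Take $b,p$ and $I_k$ as in (5) with $\epsilon=1$, and let $\beta=bp/8$. Choose $K>0$ with $E(\xi_0-K)^+\le\beta$, and then $\alpha>0$ with $(K+b)\alpha\le\beta$.

Let $B_k$ indicate that one of the two events in $\delta_k=\delta_k(\alpha,\beta)$ occurs. Let $D_k$ indicate that step $k$ is a $\beta$-error although $B_k=0$. Then $EB_k=\delta_k$ and $E[D_k|\mathcal F_k]\le\alpha$. The bounded variables $U_k=-bI_k+(K+b)D_k$ therefore satisfy $E[U_k|\mathcal F_k]\le-7\beta$. Using (4) at steps without error, and the bound $\xi_k$ at the others, we get

$$W_{k+1}-W_k\le U_k+\beta+(\xi_k-K)^++(K+b)B_k+b\,1\{W_k\le1\}. \tag{6}$$

Consider the event that, for all $m\le j\le N$,

$$\Sigma_jU\le-6\beta j,\qquad\Sigma_j(\xi-K)^+\le2\beta j,\qquad(K+b)\Sigma_jB\le\beta j. \tag{7}$$

The first two requirements fail with probability tending to $0$ as $m\to\infty$, uniformly in $N$. For the first this is Lemma 4.6. For the second it is the strong law of large numbers, applied to the independent $\xi_k$ in reverse order.

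For the third, put $\Phi_N=\sum_{i\ge1}i^{-2}\,\Sigma_{\min\{i,N\}}B$. Since $\Sigma_jB$ is nondecreasing in $j$, we have $\Phi_N\ge\Sigma_jB/j$ for all $j\le N$. Moreover,

$$E\Phi_N\le(1+\log N)\sup_{k\ge N/2}\delta_k+\Big(\sum_{k<N}\delta_k\Big)\sum_{i>N/2}i^{-2}\to0 .$$

So the third requirement fails with probability tending to $0$ as $N\to\infty$.

Let $m>(1+b)/(2\beta)$ and $N>\max\{m,W_0/(2\beta)\}$, and assume (7). The first four terms on the right of (6) then sum to at most $-2\beta j$ over the last $j$ steps, for $m\le j\le N$. If $W_k>1$ for all $k\le N$, then $W_N\le W_0-2\beta N<0$, which is impossible. If the last $k\le N$ with $W_k\le1$ is less than $N-m$, then $W_N\le1+b-2\beta m<0$, which is also impossible. Hence $W_N\le1+\Sigma_m\xi$. The law of this bound does not depend on $N$, so Lemma 4.7 applies. $\square$

*Proof of Theorem 4.4(i).* Put $V_k=W(Y_{k+1})-W_k$. Let $B_k$ now indicate the event $\{\mathcal P_k>\alpha,\ \Delta_k\ge\beta\}$, and let $Q_k$ indicate that $V_k\ge\beta$ and the candidate is rejected. Only candidates with $V_k>0$ are rejected, so

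$$W_{k+1}-W_k\le V_k-\beta Q_k. \tag{8}$$

Since $V_k\ge\beta$ implies $\Delta_k\ge\beta$, Lemma 4.5(c) gives $E[Q_k+B_k|\mathcal F_k]\ge\kappa:=(1-\alpha)p$. By Lemma 4.6, outside an event whose probability tends to $0$ as $m\to\infty$, uniformly in $N$,

$$\Sigma_j\bar V\le j^{2/3}\quad\text{and}\quad\Sigma_j(Q+B)\ge\kappa j/2\qquad(m\le j\le N). \tag{9}$$

Fix a large $m$ and assume (9). Let $J$ be the least $j\in[m,N]$ with $W_{N-j}\le j^{2/3}$. It exists for large $N$, because $j=N$ qualifies. For $m\le j<J$, Lemma 4.5(d) bounds the conditional mean of $V_{N-j}$ by $C_1j^{-2/3}$. The other $m$ conditional means in the last $J$ steps are at most $C_1$. Summing (8) and using $W_N\ge0$,

$$\beta\,\Sigma_JQ\le2J^{2/3}+C_1(m+3J^{1/3}).$$

There is thus a constant $m'$, depending on $m$ but not on $N$, such that $J>m'$ implies

$$\Sigma_JQ\le\frac{\kappa}{4}J^{3/4},\qquad J^{3/4}\ge\max\{m,2\},\qquad\sum_{J^{3/4}\le j\le J}\frac1{j\log j}\ge\frac14 .$$

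The last inequality holds because the sum tends to $\log(4/3)>1/4$ as $J\to\infty$. If $J>m'$, then (9) gives $\Sigma_jB\ge\kappa j/4$ for all $J^{3/4}\le j\le J$, and therefore

$$\Psi_N:=\sum_{j=2}^N\frac{\Sigma_jB}{j^2\log j}\ge\frac\kappa{16}.$$

But

$$E\Psi_N\le\Big(\sup_{k\ge N/2}EB_k\Big)\sum_{j=2}^N\frac1{j\log j}+\sum_{N/2<j\le N}\frac1{j\log j}\to0 .$$

So the probability that (9) holds and $J>m'$ tends to $0$. When $J\le m'$ we have $W_N\le(m')^{2/3}+\Sigma_{m'}\xi$. Lemma 4.7 now gives value convergence. For SA, take $\alpha=1/e$ and $\beta=1$. $\square$

*Proof of Theorems 4.3(ii) and 4.4(ii).* Choose large times $N$, each at least twice its predecessor, along which $\eta_N\log N$, respectively $\eta_N\log\log N$, is bounded away from zero. For each such $N$ we specify below an integer $n$, of order $\log N$, respectively $\log\log N$, and scales $t_{n+1}<\dots<t_{2n+1}\le N/2$.

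Draw an independent index $I$ that equals each $i\in\{n+1,\dots,2n\}$ with probability $\min\{\eta_N,1/n\}$, and equals $0$ otherwise. If $I=i\neq 0$, use a special rule during the steps $N-t_{i+1}\le k<N-t_i$. At all other steps use a default rule. The intervals are disjoint, so step $k$ is special with probability at most $\eta_N\le\eta_k$. Also, $P[I\ne0]=\min\{n\eta_N,1\}$ is bounded away from zero.

Put $\lambda=2E|Z|+1$. It suffices to show that, given $I=i$,

$$P\big[|X_{N-t_i}|\ge\lambda t_i\big]\to1 \tag{10}$$

as $N\to\infty$, uniformly in $i$. Indeed, with probability tending to one the last $t_i$ steps cover a distance of at most $2t_iE|Z|$. Then $|X_N|\ge t_i$, and since $t_{n+1}\to\infty$, value convergence fails.

For Theorem 4.3(ii), the default is improving search. Let $\mu>0$ be the smaller of the means of the positive and negative parts of the first coordinate of $Z$. Choose an integer $A\ge2$ with $\mu(A-1)/2\ge\lambda$, and put

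$$t_i=A^i,\qquad n=\lfloor\log N/(3\log A)\rfloor .$$

Then $t_{2n+1}\le AN^{2/3}\le N/2$. The special rule accepts exactly those steps whose first coordinate has the sign that the first coordinate of the iterate had at the start of the interval, counting zero as positive. The interval has $(A-1)t_i$ steps, so (10) follows from the law of large numbers.

For Theorem 4.4(ii), the default is SA with $T_k=1/(k+1)$. Put

$$t_i=2^{3^i},\qquad n=\lfloor(\log\log N)/4\rfloor .$$

Then $t_{2n+1}\le N/2$ for large $N$, because $(\log9)/4<1$. The special rule is SA at a constant temperature so high that, given $I=i$, all candidates in the interval are accepted with probability at least $1-1/N$. Such a temperature exists by dominated convergence, since the law of the iterate at the start of the interval is already determined.

When all are accepted, the displacement is a sum of $t_i^3-t_i$ independent copies of $Z$. By the central limit theorem, the probability that the first coordinate of such a sum lies in an interval of length $2\lambda t_i$ tends to zero, uniformly in the position of the interval. This gives (10). $\square$

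## 5. Application to Stochastic Optimization

Suppose that $f$ can only be estimated. Let $\Xi_k$ be the error in the estimate of $\Delta_k$. Noisy SA uses

$$\mathcal P_k=\exp\big(-[\Delta_k+\Xi_k]^+/T_k\big).$$

Corollary 4.5 of [6] assumes that the estimation errors divided by $T_k$ tend to zero in probability, and uses this to verify Condition 2.2 with $s=0$. For $s=1$, no relation between errors and temperatures is needed.

**Corollary 5.1.** *(a) If $\Xi_k\to0$ and $T_k\to0$ in probability, then noisy SA is $1$-admissible, so Theorem 2.6(i) applies with $s=1$. In particular, it converges in value from every $x_0$ if $\inf_xR(x,S_\epsilon)>0$ for all $\epsilon>0$.*

*(b) Under Conditions 4.1 and 4.2 with $E|Z|<\infty$, noisy SA converges in value from every $x_0$ if $P[|\Xi_k|>t]+P[T_k>t]=o(1/\log k)$ for every $t>0$.*

*Proof.* Let $0<\alpha<1$, and suppose that $|\Xi_k|\le\beta/2$ and $T_k\le\beta/(2\log(1/\alpha))$. Then $\Delta_k\ge\beta$ implies $\mathcal P_k\le\alpha$, and $\Delta_k\le-\beta$ implies $\mathcal P_k=1$. Hence, for $s=1$,

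$$\delta_k(\alpha,\beta)\le P\big[|\Xi_k|>\beta/2\big]+P\big[T_k>\beta/(2\log(1/\alpha))\big].$$

Apply Theorem 2.6(i) with Proposition 2.5(a), and Theorem 4.3(i). $\square$

For instance, let each estimate average $n_k$ independent unbiased observations of uniformly bounded variance, and let $T_k\to0$ be deterministic. The sufficient condition given in [6] is $n_kT_k^2\to\infty$. By Chebyshev's inequality, $n_k\to\infty$ is enough in that setting, however fast the cooling. In the setting of part (b), $n_k/\log k\to\infty$ is enough.

### REFERENCES

1. Andrieu, C., Breyer, L. A., and Doucet, A., Convergence of simulated annealing using Foster-Lyapunov criteria, *Journal of Applied Probability*, 38 (2001) 975-994.
2. Bélisle, C. J. P., Convergence theorems for a class of simulated annealing algorithms on $\mathbb R^d$, *Journal of Applied Probability*, 29 (1992) 885-895.
3. Craiu, R. V., Gray, L., Łatuszyński, K., Madras, N., Roberts, G. O., and Rosenthal, J. S., Stability of adversarial Markov chains, with an application to adaptive MCMC algorithms, *Annals of Applied Probability*, 25 (2015) 3592-3623.
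4. Douc, R., Moulines, E., and Rosenthal, J. S., Quantitative bounds on convergence of time-inhomogeneous Markov chains, *Annals of Applied Probability*, 14 (2004) 1643-1665.
5. Gerber, M., and Bornn, L., Improving simulated annealing through derandomization, *Journal of Global Optimization*, 68 (2017) 189-217.
6. Ghate, A., and Smith, R. L., Adaptive search with stochastic acceptance probabilities for global optimization, *Operations Research Letters*, 36 (2008) 285-290.
7. Locatelli, M., Simulated annealing algorithms for continuous global optimization: convergence conditions, *Journal of Optimization Theory and Applications*, 104 (2000) 121-133.
8. Meyn, S. P., and Tweedie, R. L., *Markov Chains and Stochastic Stability*, Springer, London (1993).
9. Ombach, J., and Tarłowski, D., Nonautonomous stochastic search in global optimization, *Journal of Nonlinear Science*, 22 (2012) 169-185.
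10. Pemantle, R., and Rosenthal, J. S., Moment conditions for a sequence with negative drift to be uniformly bounded in $L^r$, *Stochastic Processes and their Applications*, 82 (1999) 143-155.
11. Roberts, G. O., and Rosenthal, J. S., Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms, *Journal of Applied Probability*, 44 (2007) 458-475.
12. Tarłowski, D., Global convergence of discrete-time inhomogeneous Markov processes from dynamical systems perspective, *Journal of Mathematical Analysis and Applications*, 448 (2017) 1489-1512.
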